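\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Leb}{Leb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{\bf Posterior Consistency for Bernstein Yett-Uniform Priors: Heavy-Tailed Degrees, Infinite Entropy, and Estimated Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bernstein yett-uniform priors generate smooth random densities whose marginals are exactly uniform. Their strong posterior consistency has been established for known marginals, a very light-tailed prior on the polynomial degree, and a subclass of the positive copula densities with finite entropy. We relax all three requirements, for a random degree common to all $d$ coordinates and a squared-$L_2$ or bounded penalty. At a copula density with finite entropy, Hellinger consistency holds for every degree prior with unbounded support. If the degree probabilities are eventually positive and nonincreasing, it holds at every absolutely continuous copula, including those outside the Kullback--Leibler support of the prior. Both results remain valid when marginal estimates with almost sure uniform error $o(n^{-1/(2d)})$ are plugged into the likelihood. We also prove three converses. Finite entropy is necessary for consistency under all unbounded degree priors. Within a class of degree priors containing the monotone ones, an explicit index determines whether consistency holds at all absolutely continuous copulas. Finally, the exponent $1/(2d)$ cannot be lowered.
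\end{abstract}

\section{Introduction}

Let $X$ be a random vector in $\mathbb{R}^d$, $d\ge2$, with continuous marginal distribution functions $F_1,\ldots,F_d$. By the theorem of \cite{sklar}, its distribution function can be written in a unique way as
$$
C_0(F_1(x_1),\ldots,F_d(x_d)),
$$
where the copula $C_0$ is a distribution on $[0,1]^d$ with uniform marginals. We assume throughout that $C_0$ has a density $c_0$. Copula densities are often unbounded, they may vanish on large sets, and they are rarely sampled directly because the $F_j$ are rarely known. An asymptotic justification of a Bayesian copula model should allow for these features.

Priors that respect the marginal constraints have been built from doubly stochastic matrices \citep{gp} and, in any dimension, from grid-uniform copulas \citep{kj}. Smooth versions are obtained with Bernstein polynomials \citep{petrone,ss,bp}. \cite{kwj} combined the two devices in the Bernstein yett-uniform process (BYUP). Their main asymptotic result, Theorem 8, states that a mixture of BYUPs over a common degree $k\sim p$ is strongly consistent in the Hellinger distance under three assumptions:
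\begin{itemize}
\item[1)] $\sum_{k\ge l}p_k<\rho^{\,l^d+a}$ for some $\rho\in(0,1)$, some $a>0$, and all large $l$;
\item[2)] $c_0$ is positive, has finite entropy $\int c_0\log c_0$, and exceeds one in a uniform neighborhood of the set where it is sufficiently large;
\item[3)] the marginal distributions are known.
\end{itemize}
The first assumption excludes geometric and Poisson degrees. The third excludes the use of ranks.

Other consistency theorems for Bernstein-type priors have a similar form. \cite{pw} and \cite{walker} combine a tail condition on the degree with the Kullback--Leibler condition of \cite{schwartz}. \citet[Theorem 3.3 and Remark 3.4]{bg} cover bounded densities, including classes of copula densities, when the prior probability of a model decays exponentially in its dimension. For estimated marginals, \cite{liu} proves strong consistency of the plug-in posterior in correctly specified, compactly parameterized copula families with a logarithmic boundary envelope. None of these results applies to a Bernstein prior when $c_0$ has infinite entropy, since $c_0$ is then at infinite Kullback--Leibler divergence from every polynomial density.

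We study the model of \cite{kwj} with their squared-$L_2$ penalty, or with any uniformly bounded penalty, such as their adjacency-based autoregressive one. Theorem~\ref{main} shows that assumption 1) can be deleted, that only finite entropy need be kept from assumption 2), and that assumption 3) can be replaced by plug-in estimates with almost sure uniform error $o(n^{-1/(2d)})$. It also removes the entropy assumption for a large class of degree priors, which contains all those that are eventually positive and nonincreasing. For these priors the posterior is strongly consistent at \emph{every} absolutely continuous copula. Theorems~\ref{converse} and \ref{rounding} show what can happen when the remaining conditions are violated: the posterior concentrates, at least along a subsequence, at the independence copula.

The proof treats low, intermediate, and high degrees separately. This strategy is due to \cite{df} and \cite{cl}, who used it to dispense with tail conditions in binary regression, except at the constant function $1/2$. There is no such exception here. The new difficulty is that the average log-likelihood may diverge. We isolate the divergent part in a single statistic, built from local counts of the data, and show that it appears in both the upper and the lower bounds for the marginal likelihoods. It therefore cancels from Bayes' formula.

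Section~\ref{sec2} fixes notation and gives two inequalities for random yett-uniform copulas. Section~\ref{sec3} defines the priors and states the theorems. Section~\ref{sec4} contains examples, and Section~\ref{sec5} lists what remains open. The proofs are collected in the appendices.

\section{Bernstein polynomials and yett-uniform copulas}\label{sec2}

\subsection{Bernstein copula densities}

Write $[k]=\{1,\ldots,k\}$. For $a\in[k]$ and $\nu\in[k]^d$, let
$$
\cP_{k,a}(z)=\binom{k-1}{a-1}z^{a-1}(1-z)^{k-a},\qquad
\cP_{k,\nu}(u)=\prod_{j=1}^d\cP_{k,\nu_j}(u_j).
$$
Then $\sum_\nu\cP_{k,\nu}=1$, and $k^d\cP_{k,\nu}$ is a product of beta densities. The \emph{slice sums} of an array $w=(w_\nu)_{\nu\in[k]^d}$ are the numbers $\sum_{\nu:\nu_j=a}w_\nu$, for $j\in[d]$ and $a\in[k]$. Let $\cW_k$ be the polytope of nonnegative arrays all of whose slice sums equal $k^{d-1}$. Its elements are the yett-uniform copulas of degree $k$, with $w_\nu$ the value of the density on cell $\nu$ of the regular grid. The associated Bernstein copula densities are
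$$
b_w=\sum_{\nu\in[k]^d}w_\nu\cP_{k,\nu},\qquad \cB_k=\{b_w:w\in\cW_k\}.
$$

We recall some standard facts. The set $\cB_k$ is compact and convex, it contains the constant $1$, and its elements are bounded by $k^{d-1}$. Since the $\cP_{k,a}$ are linearly independent, $b_w$ has uniform marginals if and only if all slice sums equal $k^{d-1}$. Degree elevation therefore gives $\cB_k\subset\cB_{k+1}$. The map sending a function $g$ to $b_w$, with $w$ the array of cell averages of $g$, is an $L_1$ contraction and converges to the identity on continuous functions. Hence $\bigcup_k\cB_k$ is $L_1$-dense in the set of copula densities. We use the Hellinger distance given by $\cH^2(f,g)=\int(\sqrt f-\sqrt g)^2$, which satisfies $\cH^2(f,g)\le\|f-g\|_1$.

\subsection{Uniformly distributed yett-uniform copulas}

Let $\mu_k$ be the uniform probability measure on $\cW_k$. Part (ii) of the next result compares it with independent exponential variables, at a cost that does not depend on $k$. The comparison with exponentials, and the fact that equal slice sums maximize the volume, are ideas of \cite{bh} and \citet[Lemmas 2.1 and 3.1]{cds}.

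\begin{proposition}\label{polytope}
\begin{itemize}
\item[(i)] Let $v\ge0$ have slice sums $(1-r_{j,a})k^{d-1}$, with $0\le r_{j,a}\le1$. Then $v\le w$ for some $w\in\cW_k$, and
$$
\mu_k(w\ge v)\ge e^{-1}k^{-d^2k}\prod_{j,a}r_{j,a}^{\,k^{d-1}}.
$$
\item[(ii)] If $0\le t_\nu<1$ for all $\nu$, then
$$
\int e^{\langle t,w\rangle}\mu_k(dw)\le e^{d^2}\prod_\nu(1-t_\nu)^{-1}.
$$
\end{itemize}
\end{proposition}

\section{Mixtures of Bernstein yett-uniform processes}\label{sec3}

\subsection{The general model}

The random density is $b_w$, where $k\sim p$ and $w\mid k\sim\pi_k$. We always assume that the support $S=\{k:p_k>0\}$ is infinite. Otherwise the prior is confined to a single set $\cB_k$.

\begin{definition}
Probability measures $\pi_k$ on $\cW_k$, $k\ge1$, are \emph{admissible} if they have densities with respect to $\mu_k$ such that
\begin{itemize}
\item[(P1)] $|\log(d\pi_k/d\mu_k)|\le a_k$ for finite constants $a_k=o(k^d)$, and
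\item[(P2)] $(d\pi_k/d\mu_k)(w)\le Ae^{\langle s_k,w\rangle}$ for a constant $A$ and arrays $s_k$ with $0\le s_{k,\nu}\le A/k$ and $\sum_\nu s_{k,\nu}\le A$.
\end{itemize}
\end{definition}

Let $X_1,X_2,\ldots$ be independent copies of $X$. The vectors $U_i=(F_1(X_{i1}),\ldots,F_d(X_{id}))$ have density $c_0$. At sample size $n$, the likelihood is evaluated at random points $V_1,\ldots,V_n\in[0,1]^d$, which may depend on $n$ and on the whole sample. Put
$$
L_n(b)=\prod_{i=1}^nb(V_i),\qquad m_k=\int L_n(b_w)\,\pi_k(dw),\qquad m=\sum_kp_km_k,
$$
and define the posterior by
$$
\Pi_n(F)=\frac1m\sum_kp_k\int_{\{b_w\in F\}}L_n(b_w)\,\pi_k(dw).
$$
Our only assumption on the marginals is
\begin{equation}\tag{M}
n^{1/(2d)}\max_{i\le n}\|V_i-U_i\|_\infty\longrightarrow0\quad\text{almost surely}.
\end{equation}
With known marginals, $V_i=U_i$ and $\Pi_n$ is the ordinary posterior. Otherwise $\Pi_n$ is the usual plug-in, or two-stage, posterior. Ranks divided by $n+1$ always satisfy (M), since their error is almost surely $O(\sqrt{\log n/n})$.

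\subsection{Specific penalties}

\cite{kwj} take $d\pi_k/d\mu_k\propto\exp\{-\alpha\mathcal D_k(w)/2\}$, where $\alpha>0$ and $\mathcal D_k$ measures the discrepancy from a reference copula $G_0$. Let $w^0_\nu$ be $k^d$ times the $G_0$-probability of cell $\nu$. Up to an additive constant, their squared-$L_2$ penalty is
\begin{equation}\label{l2}
\mathcal D_k(w)=k^{-d}\sum_\nu(w_\nu-w_\nu^0)^2.
\end{equation}

\begin{proposition}\label{admissible}
For every $\alpha>0$ and every copula $G_0$, these priors are admissible if $\mathcal D_k$ is given by \eqref{l2}, or if $\sup_k\sup_w|\mathcal D_k(w)|<\infty$.
\end{proposition}

Their conditional autoregressive (CAR) and intrinsic CAR penalties are quadratic forms in $k^{-d}(w-w^0)$, a vector of $\ell_1$ norm at most $2$. They are uniformly bounded whenever the entries of the precision matrix are, as is the case for adjacency weights. Hellinger and total variation penalties are also bounded.

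\subsection{Strong consistency of the posterior distribution}

Write $\log_+x=\max(\log x,0)$. The following notions are needed only when the entropy is infinite.

\begin{definition}
The degree prior $p$ is \emph{regular} if there is a $B>0$ such that $p_k\le e^{Bl^d}p_l$ for all $l<k$ in $S$. The \emph{spacing index} of any degree prior is
$$
\Gamma(p)=\liminf_{k\to\infty,\ k\in S}\ \max_{l\in S,\ l<k}\ \frac{1+k^{-d}\log_+(p_l/p_k)}{\log(k/l)}\ \in[0,\infty].
$$
\end{definition}

A prior is regular if it is eventually nonincreasing on $S$, or if $p_k\ge e^{-Bk^d}$ on $S$. Its index is positive if the ratios of consecutive elements of $S$ are bounded.

\begin{theorem}\label{main}
Let $(\pi_k)$ be admissible, let $p$ have infinite support, let $c_0$ be any copula density, and assume (M). Suppose that at least one of the following holds:
\begin{itemize}
\item[(a)] $\int c_0\log c_0<\infty$;
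\item[(b)] $p$ is regular and $\Gamma(p)>0$.
\end{itemize}
Then for every $r>0$ there is an $\epsilon>0$ such that, almost surely,
$$
\Pi_n\{b:\cH(b,c_0)>r\}\le e^{-\epsilon n}\quad\text{for all large }n.
$$
\end{theorem}

For the priors of Proposition~\ref{admissible}, case (a) with $V_i=U_i$ already contains Theorem 8 of \cite{kwj}. Case (b) places no condition on $c_0$, and has the following immediate consequence.

\begin{corollary}\label{universal}
Let $(\pi_k)$ be admissible, and let $p_k$ be positive and nonincreasing for large $k$. Then the posterior, computed from the true marginals or from ranks, is strongly consistent in the Hellinger distance at every absolutely continuous copula.
\end{corollary}

\subsection{Sharpness of the conditions}

We say that the posterior \emph{collapses} along a sequence $n_j\to\infty$ if, almost surely, $\Pi_{n_j}\{\|b-1\|_1>r\}\to0$ for every $r>0$. Unless $c_0=1$, this rules out even weak consistency.

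\begin{theorem}\label{converse}
Let $(\pi_k)$ be admissible.
\begin{itemize}
\item[(i)] Suppose that $\int c_0\log c_0=\infty$ and that (M) holds. There is an infinite set $S$ such that, for $p_k\propto e^{-k^d}$ on $S$, the posterior collapses along a subsequence.
\item[(ii)] Suppose that $\Gamma(p)=0$. There is a copula density $c_0\ne1$ at which, whenever (M) holds, the posterior collapses along a subsequence.
\end{itemize}
\end{theorem}

The prior in part (i) satisfies the tail assumption 1), so that assumption does not suffice at infinite entropy. Theorems~\ref{main} and \ref{converse} together give two characterizations.

\begin{corollary}\label{iff}
Let $(\pi_k)$ be admissible, and use the true marginals or ranks.
\begin{itemize}
\item[(i)] The posterior is strongly consistent at $c_0$ for every degree prior with infinite support if and only if $c_0$ has finite entropy.
\item[(ii)] For a regular degree prior $p$, the posterior is strongly consistent at every absolutely continuous copula if and only if $\Gamma(p)>0$.
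\end{itemize}
\end{corollary}

The last result concerns the accuracy required of the marginals.

\begin{theorem}\label{rounding}
Let $(\pi_k)$ be admissible and suppose that $\log p_k=o(k^d)$. Let $J_n=o(n^{1/(2d)})$ be positive integers, and let $V_i$ be the center of the cell containing $U_i$ in the regular grid of mesh $1/J_n$. Then, for every copula density $c_0$, the posterior collapses along the full sequence of sample sizes.
\end{theorem}

Thus, whenever $n^{1/(2d)}\Delta_n\to\infty$, Theorem~\ref{main} becomes false if (M) is replaced by $\max_i\|V_i-U_i\|_\infty\le\Delta_n$. To see this, take $J_n=\lceil1/\Delta_n\rceil$.

\section{Illustrations}\label{sec4}

\subsection{Standard degree priors}

Geometric, shifted Poisson, and power-law degrees all violate assumption 1), and all are covered by Corollary~\ref{universal}. For an example of a true copula that violates assumption 2), let $d=2$ and
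$$
c_0(u_1,u_2)=\psi\big((u_1-u_2)\bmod1\big),\qquad\psi(t)=\frac1{t(1-\log t)^2},\quad0<t<1.
$$
This density has infinite entropy, so each of its Kullback--Leibler neighborhoods has prior probability zero. Under any of the three degree priors, the posterior mass outside each of its Hellinger neighborhoods nevertheless decays exponentially.

\subsection{Sparse sets of degrees}

One may wish to restrict the degree to a sparse set. If $p_k\ge e^{-Bk^d}$ on $S$, the numerator in $\Gamma(p)$ lies between $1$ and $1+B$. By Corollary~\ref{iff}, consistency at all absolutely continuous copulas is then equivalent to boundedness of the ratios of consecutive elements of $S$. It holds for $S=\{2^j\}$ and fails for $S=\{j!\}$. A lighter tail can compensate for sparsity. The prior $p_k\propto e^{-k^d\log k}$ on any infinite set is regular, and the choice $l=\min S$ shows that $\Gamma(p)\ge1$.

\section{Concluding remarks}\label{sec5}

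With the usual degree priors, the Bernstein yett-uniform posterior is strongly consistent at every absolutely continuous copula, and it remains so when the marginals are replaced by ranks.

Our results concern a degree common to all coordinates, as does Theorem 8 of \cite{kwj}. They treat unknown marginals by plugging in estimates, and do not cover a joint posterior for the marginals and the copula. Two boundary cases are also left open: marginal errors of exact order $n^{-1/(2d)}$, and infinite entropy combined with a degree prior that has a positive index but is not regular.

\appendix

\section{Proofs of Propositions \ref{polytope} and \ref{admissible}}

In the appendices $C\ge1$ is a constant that may change from line to line. It depends only on $d$ and $(\pi_k)$, unless a subscript shows further dependence. Besides the Hoeffding, Chernoff, and Dvoretzky--Kiefer--Wolfowitz inequalities, we use two results from convexity. The Brunn--Minkowski inequality states that $\Leb(\lambda F+(1-\lambda)F')\ge\Leb(F)^\lambda\Leb(F')^{1-\lambda}$ for $0<\lambda<1$. The theorem of \cite{prekopa} states that the marginals of a log-concave function are log-concave.

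\begin{proof}[Proof of Proposition \ref{polytope}]
The case $k=1$ is trivial, so let $k\ge2$ and $K=k^d$. Let $H$ map an array to its slice sums, and put $y^*=H\mathbf1$. The range $\mathcal E$ of $H$ consists of the families $y=(y_{j,a})$ for which $|y|=\sum_ay_{j,a}$ does not depend on $j$. It has dimension $\kappa=d(k-1)+1\le dk$, and the kernel of $H$ has dimension $D=K-\kappa$. Each nonzero $y\ge0$ in $\mathcal E$ is the image of the nonnegative array
\begin{equation}\label{product}
|y|^{1-d}\prod_jy_{j,\nu_j}.
\end{equation}
Let $\vol(y)$ be the $D$-dimensional volume of $\{w\ge0:Hw=y\}$. This function is homogeneous of degree $D$. It is log-concave by Brunn--Minkowski, and it is nondecreasing, as translation by an array of the form \eqref{product} shows. Normalize Lebesgue measure on $\mathcal E$ so that its product with the volume on the fibers is Lebesgue measure on $\mathbb R^K$.

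(i) Put $y=y^*-Hv\ge0$. If $y=0$, then $v\in\cW_k$. Otherwise, adding \eqref{product} to $v$ gives an element of $\cW_k$. Next, $\mu_k(w\ge v)=\vol(y)/\vol(y^*)$. Let $\Omega(y)=\{w\ge0:Hw\le y\}$ and $Y=\{y'\in\mathcal E:0\le y'\le y^*\}$. By monotonicity,
$$
\Leb\Omega(y)\le\vol(y)\Leb(Y).
$$
Integrating only over $(1-1/K)y^*+Y/K\subset Y$ gives
$$
\Leb\Omega(y^*)\ge(1-1/K)^DK^{-\kappa}\vol(y^*)\Leb(Y)\ge e^{-1}k^{-d^2k}\vol(y^*)\Leb(Y).
$$
The diagonal map $w_\nu\mapsto w_\nu\prod_jr_{j,\nu_j}$ sends $\Omega(y^*)$ into $\Omega(y)$ and has determinant $\prod_{j,a}r_{j,a}^{k^{d-1}}$. The claim follows.

(ii) Let $\xi$ have independent standard exponential entries. Then $H\xi$ has density $e^{-|y|}\vol(y)$. This density is log-concave and invariant under permutations of the slices in each direction. Averaging $y$ over these permutations gives a multiple of $y^*$, so the density is at most
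\begin{equation}\label{maxdensity}
\sup_{s>0}e^{-sK}s^D\vol(y^*)=e^{-D}(D/K)^D\vol(y^*).
\end{equation}
Let $\xi'$ have independent exponential entries with rates $1-t_\nu$. Comparing Laplace transforms shows that $\xi'$ is distributed as $\xi+\xi''$. Here $\xi''$ is independent of $\xi$ and has independent entries, with $\xi''_\nu$ equal to zero with probability $1-t_\nu$ and exponential with rate $1-t_\nu$ otherwise. Hence the density of $H\xi'$ is also bounded almost everywhere by \eqref{maxdensity}. The version obtained by integrating over fibers is log-concave and positive near $y^*$, so it is continuous there. Its value at $y^*$ is
$$
e^{-K}\vol(y^*)\prod_\nu(1-t_\nu)\int e^{\langle t,w\rangle}\mu_k(dw).
$$
It remains to note that $e^{K-D}(D/K)^D\le e^{\kappa-\kappa D/K}=e^{\kappa^2/K}\le e^{d^2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{admissible}]
For a bounded penalty, take $a_k$ constant and $s_k=0$. For \eqref{l2}, the entries of $w$ and $w^0$ are at most $k^{d-1}$ and have average one. Thus $0\le\mathcal D_k\le2k^{d-1}$, which gives (P1). Put $s_k=\alpha k^{-d}w^0$, so that $s_{k,\nu}\le\alpha/k$ and $\sum_\nu s_{k,\nu}=\alpha$. Then
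$$
\frac{d\pi_k}{d\mu_k}(w)=Z_k^{-1}\exp\Big\{\langle s_k,w\rangle-\frac\alpha2k^{-d}\sum_\nu w_\nu^2\Big\}
$$
for a normalizing constant $Z_k$. Proposition~\ref{polytope}(ii) gives $\int w_\nu^2\,d\mu_k\le8\int e^{w_\nu/2}d\mu_k\le16e^{d^2}$. By Jensen's inequality $Z_k\ge\exp(-8\alpha e^{d^2})$, and (P2) follows.
\end{proof}

\section{Deterministic bounds}

Let $\omega(u)=\prod_j\{u_j(1-u_j)\}^{-1/2}$, each factor of which exceeds one. Let $\cQ_J$ be the partition of $[0,1]^d$ into cubes of side $1/J$. For $Q\in\cQ_J$, let $|Q|$ be its volume and let $Q^+$ be the closed concentric cube of side $3/J$. Call $Q$ \emph{$\rho$-interior} if $Q^+\subset[\rho,1-\rho]^d$. Under any copula, the cubes that are not $\rho$-interior have total mass at most $2d(\rho+2/J)$. We write $\osc$ for supremum minus infimum.

\begin{lemma}\label{kernel}
\begin{itemize}
\item[(i)] $\cP_{k,a}(z)\le C\{kz(1-z)\}^{-1/2}e^{-k(z-a/k)^2/4}$. Moreover, $b\le Ck^{(d-1)/2}\omega$ for every $b\in\cB_k$.
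\item[(ii)] The sum of $\cP_{k,\nu}(u)$ over the $\nu$ with $\|\nu/k-u\|_\infty\le2k^{-1/2}$ is at least $(3/4)^d$.
\item[(iii)] For $b\in\cB_k$, the sum of $|Q|\osc_{Q^+}b$ over the $\rho$-interior cubes of $\cQ_J$ is at most $(1+C_\rho\sqrt k/J)^d-1$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\cP_{k,a}(z)=P(Z=a)$, where $Z-1$ is binomial with parameters $k-1$ and $z$.

(i) We may assume $k\ge3$. Split the $k-1$ trials into two groups whose sizes differ by at most one, and let $\Delta=|a-1-(k-1)z|$. If $Z=a$, the count in one group differs from its mean by at least $\Delta/2$. For a given group, this has probability at most $2e^{-\Delta^2/(2k)}$ by Hoeffding's inequality. The other count must then take a prescribed value. By the standard bound on the largest binomial probability, it does so with probability at most $C\{kz(1-z)\}^{-1/2}$. Since $\Delta^2\ge(a-kz)^2/2-1$, the first claim follows. For the second, apply the first in coordinates $2,\ldots,d$ and use $\sum_\nu w_\nu\cP_{k,\nu_1}=k^{d-1}$.

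(ii) Apply Chebyshev's inequality in each coordinate, using
$$
\mathbb E(Z/k-z)^2=\frac{(k-1)z(1-z)+(1-z)^2}{k^2}\le\frac1k.
$$

(iii) The density $\beta=k\cP_{k,a}$ is unimodal, so by (i) its variation on $[\rho,1-\rho]$ is at most $C_\rho\sqrt k$. Summing over the $\rho$-interior intervals $I$ of length $1/J$, we get
$$
\sum_I|I|\inf_{I^+}\beta\le1,\qquad\sum_I|I|\osc_{I^+}\beta\le C_\rho\sqrt k/J.
$$
Multiplying over the coordinates proves the bound for $k^d\cP_{k,\nu}$. Every $b\in\cB_k$ is a convex combination of these functions.
\end{proof}

The shrinking argument in part (i) of the next lemma is the one used by \cite{bk} for universal portfolios.

\begin{lemma}\label{anydata}
Assume (P1). The following hold for all $n\ge1$ and all $V_1,\ldots,V_n$.
\begin{itemize}
\item[(i)] For $0<\zeta\le1/2$, there is a constant $C_\zeta$ such that, for all $k$,
$$
\log m_k\ge\max_{b\in\cB_k}\log L_n(b)-2\zeta n-C_\zeta k^d.
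$$
\item[(ii)] For $r>0$, there is a constant $M_r\ge1$ such that, whenever $k^d\ge M_rn$,
$$
\int_{\{\|b_w-1\|_1>r\}}L_n(b_w)\,\pi_k(dw)\le e^{-n}m_k.
$$
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\hat w$ maximize the likelihood. The set $(1-\zeta)\hat w+\zeta\cW_k$ has $\pi_k$-probability at least $e^{-a_k}\zeta^{k^d}$. On this set, $L_n(b_w)\ge(1-\zeta)^nL_n(b_{\hat w})$.

(ii) We may assume $r\le2$. Put $\tau=r/8$ and $F=\{w:\|b_w-1\|_1>r\}$. For a measurable set $O\subset[0,1]^d$, the numbers $t_\nu=\tau k^d\int_O\cP_{k,\nu}$ lie in $[0,\tau]$ and sum to $\tau k^d\Leb(O)$. Markov's inequality, Proposition~\ref{polytope}(ii), and the bound $-\log(1-t)\le t+t^2$ on $[0,1/2]$ give
\begin{equation}\label{deviation}
\mu_k\Big\{\int_O(b_w-1)>2\tau\Big\}\le e^{d^2-\tau^2k^d}.
\end{equation}
Let $\bar b$ be obtained by averaging $b$ over the cubes of $\cQ_J$, with $J=\lceil k^{3/4}\rceil$. By Lemma~\ref{kernel}(iii) with $\rho$ small, $\sup_{b\in\cB_k}\|b-\bar b\|_1\le r/2$ for large $k$. Also $\|\bar b-1\|_1=2\max_O\int_O(b-1)$, where $O$ ranges over the $2^{J^d}=e^{o(k^d)}$ unions of cubes. Hence \eqref{deviation} gives $\mu_k(F)\le e^{-\tau^2k^d/2}$ for large $k$.

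We may assume $\mu_k(F)>0$. For $y>0$, let $F_y=F\cap\{w:L_n(b_w)>y\}$. On $(F_y+\cW_k)/2$ the likelihood exceeds $2^{-n}y$. By Brunn--Minkowski,
$$
\mu_k\{2^nL_n(b_w)>y\}\ge\mu_k(F_y)^{1/2}\ge\mu_k(F)^{-1/2}\mu_k(F_y).
$$
Integrating in $y$ and using (P1), we obtain
$$
\int_FL_n(b_w)\,\pi_k(dw)\le2^ne^{2a_k}\mu_k(F)^{1/2}m_k.
$$
The right side is at most $e^{-n}m_k$ when $k^d/n$ is large enough.
\end{proof}

\section{Local counts of the data}

In this appendix and the next we assume (M). ``Eventually'' means almost surely for all large $n$. Thresholds implicit in the phrase ``for all large $T$'' are deterministic. Put $h=n^{-1/(2d)}$ and define
$$
N_s(u)=\#\{i\le n:\|V_i-u\|_\infty\le s\},\qquad
\hat f_i=\frac{N_h(V_i)}{nh^d},\qquad e_i=\omega(U_i)\hat f_i.
$$
The statistic that carries the divergent part of the log-likelihood is
$$
R_n(T)=\sum_{i=1}^n\log_+(e_i/T),\qquad T\ge1.
$$
Let $I_n=\{i\le n:U_i\in[h,1-h]^d\}$. By the Dvoretzky--Kiefer--Wolfowitz inequality and (M), the marginal empirical distribution functions of both $(U_i)$ and $(V_i)$ are almost surely within $o(h)$ of the uniform one. Hence, eventually,
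\begin{equation}\label{basic}
\max_i\|V_i-U_i\|_\infty\le h/2,\qquad n-\#I_n\le4dnh,\qquad\omega(V_i)\le2^d\omega(U_i)\quad(i\in I_n).
\end{equation}
Also, eventually, for every $j$ and every interval $I$ of length $|I|\ge h$,
\begin{equation}\label{strips}
\#\{i\le n:V_{ij}\in I\}\le2n|I|.
\end{equation}

\begin{lemma}\label{data}
\begin{itemize}
\item[(i)] If $\phi$ is bounded and Lipschitz on $[0,1]^d\times[0,\infty)$ and $M\ge1$, then almost surely
$$
\max_{k^d\le Mn}\ \sup_{b\in\cB_k}\Big|\frac1n\sum_{i=1}^n\phi(V_i,b(V_i))-\int\phi(u,b(u))c_0(u)\,du\Big|\longrightarrow0.
$$
\item[(ii)] Let $\theta>0$. For all large $T$, eventually $\#\{i:e_i>T\}\le\theta n$. If $c_0$ has finite entropy, then for all large $T$, eventually $R_n(T)\le\theta n$.
\item[(iii)] Eventually, for all $k$ and $\nu$,
$$
\sum_{i\in I_n}\frac{\cP_{k,\nu}(V_i)}{e_i}\le C\Big\{\frac n{k^d}+\Big(\frac n{k^d}\Big)^{1/2}\Big\}.
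$$
\item[(iv)] Eventually, for each $l$ with $l^d\le n$ there is a $q_l\in\cB_l$ such that $\hat f_i\le C(n/l^d)^{1/2}q_l(V_i)$ for all $i\le n$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $P_n$ be the empirical measure of $U_1,\ldots,U_n$, and let $P_0$ be their common law.

(i) Fix an integer $R$ and take $J=\lceil R/h\rceil$. By (M), eventually $U_i\in Q\in\cQ_J$ implies $V_i\in Q^+$. With $\psi(u)=\phi(u,b(u))$, the absolute difference is therefore at most
$$
\|\phi\|_\infty\sum_Q|P_n(Q)-P_0(Q)|+\sum_QP_0(Q)\osc_{Q^+\cap[0,1]^d}\psi.
$$
The first sum tends to zero almost surely, by Hoeffding's inequality and a union bound over the $e^{O(\sqrt n)}$ unions of cubes. For any $T$ and $\rho$, Lemma~\ref{kernel}(iii) bounds the second sum by
$$
2\|\phi\|_\infty\Big\{2d(\rho+2/J)+\int(c_0-T)_+\Big\}
+C_\phi T\Big\{J^{-1}+\big(1+C_\rho M^{1/(2d)}/R\big)^d-1\Big\}.
$$
Let $n\to\infty$, then $R\to\infty$, and finally $\rho\to0$ and $T\to\infty$.

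(ii) Take $J=\lfloor1/(2h)\rfloor$, so that $2h\le1/J\le3h$ for large $n$. For $Q\in\cQ_J$, Chernoff's bound gives
$$
P\{P_n(Q)>2P_0(Q)+|Q|\}\le e^{-n|Q|}\le e^{-\sqrt n}.
$$
Thus eventually $P_n(Q)\le\int_Q(2c_0+1)$ for all $Q$. Let $G=9^d(2c_0+1)$, extended by zero outside $[0,1]^d$, and let $y_Q$ be its average over $Q^+$. Then $P_n(Q)\le|Q|y_Q$. For $U_i\in Q$, \eqref{basic} gives $\hat f_i\le P_n(Q^+)/h^d\le y_Q$. Let $\chi\ge0$ be nondecreasing, with $y\chi(y)$ convex. By Jensen's inequality,
$$
\frac1n\sum_i\chi(\hat f_i)\le\sum_Q|Q|y_Q\chi(y_Q)\le3^{-d}\sum_Q\int_{Q^+}G\chi(G)\le\int G\chi(G).
$$
The choices $\chi(y)=(1-t/y)_+$ and $\chi(y)=\log_+(y/t)$ give
$$
\frac1n\#\{i:\hat f_i>2t\}\le2\int(G-t)_+,\qquad
\frac1n\sum_i\log_+(\hat f_i/t)\le\int G\log_+(G/t).
$$
As $t\to\infty$ the first bound tends to zero, and so does the second if the entropy is finite. Since the marginals are uniform, $\log\omega(U_1)$ has finite moments of all orders. The strong law therefore gives the analogous statements with $\omega(U_i)$ in place of $\hat f_i$. Take $T=4t^2$ and use $\log_+(xy)\le\log_+x+\log_+y$.

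(iii) Partition $\mathbb R^d$ into cubes $Q$ of side $h$. In each of them, $\sum_{i:V_i\in Q}1/N_h(V_i)\le1$. By Lemma~\ref{kernel}(i) and \eqref{basic}, the sum in the statement is at most
$$
Ck^{-d/2}nh^d\sum_Q\sup_{u\in Q}e^{-k\|u-\nu/k\|_2^2/4}\le Ck^{-d/2}nh^d\Big(1+\frac1{h\sqrt k}\Big)^d.
$$
Both $k^{-d/2}nh^d$ and $(h\sqrt k)^{-d}$ equal $(n/k^d)^{1/2}$.

(iv) Put $s=l^{-1/2}\ge h$ and $v_\nu=N_{3s}(\nu/l)/(ns^d)$ for $\nu\in[l]^d$. By \eqref{strips}, at most $12ns$ observations contribute to any given slice. Each contributes to at most $(7sl)^{d-1}$ of its entries. The slice sums of $v$ are thus at most $Cl^{d-1}$, and Proposition~\ref{polytope}(i) gives a $w\in\cW_l$ with $v\le Cw$. Set $q_l=b_w$. By Lemma~\ref{kernel}(ii),
$$
Cq_l(V_i)\ge(3/4)^d\frac{N_s(V_i)}{ns^d}\ge(3/4)^d(l^d/n)^{1/2}\hat f_i.
$$
This proves the claim.
\end{proof}

\section{Proof of Theorem \ref{main}}

For $T\ge1$, let $E(T)=\int c_0\log(c_0\wedge T)$. This quantity is finite and increases to the entropy of $c_0$. The entropy is strictly positive unless $c_0=1$.

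\begin{lemma}[Upper bounds]\label{upper}
Fix $0<\zeta\le1/2$.
\begin{itemize}
\item[(i)] Let $M\ge1$. For all large $T$, eventually, for all $k$ with $k^d\le Mn$ and all $b\in\cB_k$,
$$
\log L_n(b)\le nE(T)+R_n(T)-n\cH^2(b,c_0)+5\zeta n.
$$
\item[(ii)] Let $T\ge1$. There is an $M\ge1$ such that, eventually, $\log m_k\le R_n(T)+3\zeta n$ for all $k$ with $k^d>Mn$. Moreover, eventually $\log m_k\le3\zeta n$ for all $k>n^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Since $\sum_\nu w_\nu=k^d\le Mn$, Lemma~\ref{data}(iii) gives $\sum_{i\in I_n}b(V_i)/e_i\le C_Mn$. Put $\Lambda=C_M/\zeta$, which does not depend on $T$, and $\phi(z)=\log\{(z+\zeta^2)\wedge\Lambda T\}$. For $i\in I_n$,
$$
\log b(V_i)\le\phi(b(V_i))+\log_+\frac{b(V_i)}{\Lambda T}
\le\phi(b(V_i))+\log_+\frac{e_i}T+\frac{b(V_i)}{\Lambda e_i}.
$$
For the $O(nh)$ remaining indices, $\log b(V_i)\le\phi(b(V_i))+\log(Mn)$. By Lemma~\ref{data}(i), uniformly in $k$ and $b$,
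$$
\log L_n(b)\le n\int c_0\phi(b)+R_n(T)+\zeta n+o(n).
$$
On $\{c_0>0\}$ we have
$$
\phi(b)-\log(c_0\wedge T)\le\frac{2(\sqrt b+\zeta)}{\sqrt{c_0}}-2+(2+\log\Lambda)\mathbf1\{c_0>T\}.
$$
Where $c_0\le T$, this follows from $\log x\le2\sqrt x-2$. Elsewhere the left side is at most $\log\Lambda$. Integrating against $c_0$ gives
$$
\int c_0\phi(b)\le E(T)-\cH^2(b,c_0)+2\zeta+(2+\log\Lambda)\int_{\{c_0>T\}}c_0.
$$
The last term is at most $\zeta$ for all large $T$.

(ii) Let $y_1,\ldots,y_n\ge1$ and put $t_\nu=\sum_i\cP_{k,\nu}(V_i)/y_i$, so that $\sum_\nu t_\nu\le n$. The inequality $x\le ye^{x/y-1}$ gives
$$
L_n(b_w)\le e^{\langle t,w\rangle-n}\prod_iy_i.
$$
Suppose that $\max_\nu t_\nu+A/k\le\zeta$. Then (P2) and Proposition~\ref{polytope}(ii) yield
\begin{equation}\label{dual}
\log m_k\le\sum_i\log y_i-n+\frac{n+A}{1-\zeta}+C\le\sum_i\log y_i+2\zeta n+C.
\end{equation}
Take $y_i=n^2$ for $i\notin I_n$. These indices contribute at most $1/n$ to each $t_\nu$, and $o(n)$ to $\sum_i\log y_i$.

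For the first claim, take $y_i=\max(1,e_i/T)$ on $I_n$. By Lemma~\ref{data}(iii), $t_\nu\le CTM^{-1/2}+1/n$ when $k^d>Mn$. Thus \eqref{dual} applies for large $M$ and $n$.

For the second claim, take $y_i=1$ on $I_n$. There $\omega(V_i)\le Ch^{-d/2}=Cn^{1/4}$, so Lemma~\ref{kernel}(i) gives $t_\nu\le Cn^{5/4}k^{-d/2}+1/n$. This tends to zero uniformly over $k>n^2$, and \eqref{dual} applies again.
\end{proof}

\begin{lemma}[Lower bounds]\label{lower}
Fix $0<\zeta\le1/2$, and let $C_\zeta$ be the constant of Lemma~\ref{anydata}(i).
\begin{itemize}
\item[(i)] For each $T\ge1$, there is a strictly positive $f\in\bigcup_l\cB_l$ with $\int c_0\log(f\wedge T)>E(T)-2\zeta$. Moreover, eventually $\log m\ge nE(T)-5\zeta n$.
\item[(ii)] Let $\delta>0$. For all large $T$ there is an $l_0$ such that, eventually, for all $l$ with $l_0\le l\le n^{1/d}$,
$$
\log m_l\ge nE(T)+R_n(T)-7\zeta n-C_\zeta l^d-\delta n\log(n/l^d).
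$$
\end{itemize}
\end{lemma}

\begin{proof}
(i) Take $f=(1-\zeta)b+\zeta$, with $b\in\bigcup_l\cB_l$. As $b\to c_0$ in $L_1$, bounded convergence shows that $\int c_0\log(f\wedge T)$ has a limit, which is at least $E(T)+\log(1-\zeta)>E(T)-2\zeta$. Fix a suitable $f$, and an $l_0\in S$ with $f\in\cB_{l_0}$. By Lemma~\ref{data}(i), eventually
\begin{equation}\label{fixedf}
\sum_i\log\{f(V_i)\wedge T\}\ge nE(T)-2\zeta n.
\end{equation}
Now use $m\ge p_{l_0}m_{l_0}$ and Lemma~\ref{anydata}(i).

(ii) Take $f$ and $l_0$ as above, and $q_l$ as in Lemma~\ref{data}(iv). The density $b=(1-\zeta)f+\zeta q_l$ belongs to $\cB_l$ and satisfies
$$
b\ge(1-\zeta)(f\wedge T)\max(1,\zeta q_l/T).
$$
By \eqref{fixedf},
$$
\log L_n(b)\ge nE(T)-4\zeta n+\sum_i\log_+\{\zeta q_l(V_i)/T\}.
$$
On the other hand, $e_i\le C\omega(U_i)(n/l^d)q_l(V_i)$. Therefore
$$
R_n(T)\le\sum_i\log_+\{\zeta q_l(V_i)/T\}+\sum_{i:e_i>T}\Big[\log\{C\omega(U_i)/\zeta\}+\log(n/l^d)\Big].
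$$
Put $\sigma^2=1+\mathbb E\log^2\{C\omega(U_1)/\zeta\}$ and $\theta=\min(\delta,\zeta^2/\sigma^2)$. These numbers do not depend on $T$ or $f$. By Lemma~\ref{data}(ii), for all large $T$ the last sum eventually has at most $\theta n$ terms. By the Cauchy--Schwarz inequality and the strong law, it is eventually at most $\zeta n+\delta n\log(n/l^d)$. Lemma~\ref{anydata}(i) completes the proof.
\end{proof}

\begin{lemma}\label{degree}
Let $p$ be regular with constant $B$, and let $\Gamma(p)>0$. Let $\zeta>0$ and $0<\eta<1$ satisfy $B\eta\le\zeta$, and put $p_n^*=\max\{p_k:k^d>\eta n\}$. There is a $\delta>0$ with the following property. For every $l_0$ and all large $n$, some $l\in S$ satisfies $l\ge l_0$, $l^d\le\eta n$, and
\begin{equation}\label{choice}
\log(p_n^*/p_l)+\delta n\log(n/l^d)\le3\zeta n.
\end{equation}
\end{lemma}

\begin{proof}
Fix $0<\gamma<\Gamma(p)$ and put $\lambda_0=2(1+B)/\gamma$. Choose $\delta$ so that $d\delta\le\eta\gamma/2$ and $\delta\{d\lambda_0+\log(1/\eta)\}\le\zeta$. Let $k$ be the least element of $S$ with $k^d>\eta n$. For large $n$, there is an $l\in S$ with $l<k$ such that
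$$
1+k^{-d}\log_+(p_l/p_k)\ge\gamma\lambda,\qquad\lambda=\log(k/l).
$$
Then $l^d\le\eta n$ and $\log(n/l^d)\le d\lambda+\log(1/\eta)$.

If $\lambda\le\lambda_0$, regularity gives $\log(p_n^*/p_l)\le Bl^d\le\zeta n$. If $\lambda>\lambda_0$, it gives
$$
\log(p_n^*/p_l)\le Bk^d-k^d(\gamma\lambda-1)\le-\eta n\gamma\lambda/2.
$$
In both cases the left side of \eqref{choice} is at most $2\zeta n$. If $l<l_0$, replace $l$ by the least element of $S$ that is at least $l_0$. This increases the left side by at most a constant independent of $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We may decrease $r$. Assume that $r<1$ and, if $c_0\ne1$, that $r^2<\int c_0\log c_0$. Put $F=\{b:\cH(b,c_0)>r\}$ and $\zeta=r^2/30$. Choose $\eta\in(0,1)$ with $C_\zeta\eta\le\zeta$ and, in case (b), with $B\eta\le\zeta$. Let $p_n^*=\max\{p_k:k^d>\eta n\}$. For all large $T$, eventually
\begin{equation}\label{denominator}
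m\ge p_n^*\exp\{nE(T)+R_n(T)-11\zeta n\}.
\end{equation}
In case (a), this follows from Lemmas~\ref{lower}(i) and \ref{data}(ii). In case (b), it follows from Lemmas~\ref{degree} and \ref{lower}(ii). We bound the contributions of three ranges of degrees to $\Pi_n(F)$.

\emph{Low degrees: $k^d\le\eta n$.} We compare each density with a midpoint, as in the analysis of maximum likelihood over convex classes \citep{vdg}. Choose $k_0\in S$ and a strictly positive $f\in\cB_{k_0}$ with $\|f-c_0\|_1\le r^2/16$. For $b\in F$ we have $\cH(b,f)\ge3r/4$, and hence
$$
\int c_0\frac{f-b}{f+b}\ge\int f\frac{f-b}{f+b}-\frac{r^2}{16}
=\frac12\int\frac{(f-b)^2}{f+b}-\frac{r^2}{16}
\ge\frac{\cH^2(b,f)}2-\frac{r^2}{16}\ge\frac{7r^2}{32}.
$$
The function $\phi(u,z)=(f(u)-z)/(f(u)+z)$ is bounded and Lipschitz, and it satisfies $z\le\frac12(z+f(u))e^{-\phi(u,z)}$. By Lemma~\ref{data}(i), eventually
$$
L_n(b)\le e^{-nr^2/5}L_n\big((b+f)/2\big)\quad\text{whenever }b\in F\cap\cB_k\text{ and }k^d\le\eta n.
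$$
The midpoint belongs to $\cB_{k\vee k_0}$. By Lemma~\ref{anydata}(i), its likelihood is at most $e^{3\zeta n}m_{k\vee k_0}$ for large $n$. Since $\sum_kp_km_{k\vee k_0}\le(1+1/p_{k_0})m$, this range contributes at most $(1+1/p_{k_0})e^{-nr^2/10}$.

\emph{High degrees: $k^d>Mn$.} If $c_0=1$, take $M=M_{r^2}$. By Lemma~\ref{anydata}(ii), the contribution is at most $e^{-n}$.

If $c_0\ne1$, fix $T$ such that $E(T)>r^2$ and \eqref{denominator} holds eventually, and take $M$ from Lemma~\ref{upper}(ii). The degrees in this range with $k\le n^2$ contribute at most $n^2e^{-nr^2+14\zeta n}$. By Lemma~\ref{lower}(i), those with $k>n^2$ contribute at most $e^{3\zeta n}/m\le e^{-nr^2+8\zeta n}$.

\emph{Intermediate degrees: $\eta n<k^d\le Mn$.} With $M$ now fixed, choose a new value of $T$, large enough for both Lemma~\ref{upper}(i) and \eqref{denominator}. The term $nE(T)+R_n(T)$ cancels from the ratio. There are at most $Mn$ degrees in this range, each with $p_k\le p_n^*$. The contribution is therefore at most $Mne^{-nr^2+16\zeta n}$.

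All of these bounds decay exponentially in $n$.
\end{proof}

\section{Proofs of Theorems \ref{converse} and \ref{rounding}}

By Lemma~\ref{anydata}(ii), the posterior collapses along a sequence of sample sizes provided that, for every integer $M$, the posterior probability of $\{k^d\le Mn\}$ tends to zero almost surely along it.

\begin{proof}[Proof of Theorem \ref{converse}]
In both parts we choose increasing degrees $k_j$ so large that the integers $n_j=\lfloor k_j^d/j\rfloor$ are positive and strictly increasing. Then $jn_j\le k_j^d\le2jn_j$. It suffices to show that, at sample size $n_j$, the posterior probability of $\{k<k_j\}$ tends to zero almost surely.

(i) Let $k_1=1$ and $C'=2+C_{1/2}$, with $C_{1/2}$ from Lemma~\ref{anydata}(i). Suppose that $k_{j-1}$ has been chosen. Since $E(T)\to\infty$, Lemma~\ref{lower}(i) provides a strictly positive $f_j\in\bigcup_l\cB_l$ with
$$
\int c_0\log f_j>A_j:=1+2jC'+d\log k_{j-1}.
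$$
By Lemma~\ref{data}(i), we can choose $k_j$ so large that $f_j\in\cB_{k_j}$ and
$$
P\{\log L_{n_j}(f_j)<n_jA_j\}\le2^{-j}.
$$
Let $p_k\propto e^{-k^d}$ on $S=\{k_j\}$. The sum of these weights is less than one, so $p_{k_j}\ge e^{-k_j^d}$. By the Borel--Cantelli lemma and Lemma~\ref{anydata}(i), almost surely for large $j$,
$$
\log(p_{k_j}m_{k_j})\ge n_jA_j-C'k_j^d\ge n_j(1+d\log k_{j-1}).
$$
Since $\sum_{k<k_j}p_km_k\le k_{j-1}^{dn_j}$, the posterior probability of $\{k<k_j\}$ is at most $e^{-n_j}$.

(ii) Because $\Gamma(p)=0$, we can choose $k_j\in S$, as large as we wish, such that
\begin{equation}\label{gap}
k_j^d+\log_+(p_l/p_{k_j})\le4^{-j}k_j^d\log(k_j/l)\quad\text{for all }l\in S\text{ with }l<k_j.
\end{equation}
Put $h_j=n_j^{-1/(2d)}$ and $J_j=\lceil2/h_j\rceil$. Take $k_j$ so large that $J_j\ge8$ and $J_j\exp\{-2^{-j}n_j/(8J_j)\}\le2^{-j}$. Let $g_j$ be the copula density equal to $J_j^{d-1}$ on the $J_j$ diagonal cubes of $\cQ_{J_j}$ and to zero elsewhere. Set
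$$
c_0=\sum_{j\ge1}2^{-j}g_j.
$$
This is a copula density. It vanishes where $|u_1-u_2|>1/8$, so $c_0\ne1$.

By Chernoff's bound and the Borel--Cantelli lemma, almost surely for large $j$, every diagonal cube of $\cQ_{J_j}$ contains at least $2^{-j-1}n_j/J_j$ of $U_1,\ldots,U_{n_j}$. Fix such a $j$ and work at sample size $n_j$. Let $\mathcal I$ be the set of indices $i$ for which $U_i$ lies in a diagonal cube contained in $[1/4,3/4]^d$. There are at least $J_j/4$ such cubes, so $\#\mathcal I\ge2^{-j-3}n_j$.

The cubes have side at most $h_j/2$. Hence \eqref{basic} gives $\hat f_i\ge C^{-1}2^{-j}h_j^{1-d}$ for $i\in\mathcal I$. Apply Lemma~\ref{data}(iv) at degree $\lfloor n_j^{1/d}\rfloor\le k_j$. Since $h_j^{-2}\ge k_j/(2j)$, we obtain a $q\in\cB_{k_j}$ with
$$
q(V_i)\ge C^{-1}2^{-j}(k_j/j)^{(d-1)/2},\qquad i\in\mathcal I.
$$
Let $l\in S$ with $l<k_j$, and let $b$ maximize the likelihood over $\cB_l$. By Lemma~\ref{kernel}(i), $b(V_i)\le Cl^{(d-1)/2}$ for $i\in\mathcal I$. By \eqref{gap}, $\lambda=\log(k_j/l)\ge4^j$. It follows that $\log\{q(V_i)/b(V_i)\}\ge\lambda/4$ on $\mathcal I$ for large $j$, uniformly in $l$. Applying Lemma~\ref{anydata}(i) with the density $(b+q)/2\in\cB_{k_j}$ gives
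$$
\log m_{k_j}\ge\log L_{n_j}(b)+2^{-j-5}n_j\lambda-Ck_j^d\ge\log m_l+2^{-j-6}j^{-1}k_j^d\lambda-Ck_j^d.
$$
Using \eqref{gap} again, for large $j$,
$$
\log\frac{p_{k_j}m_{k_j}}{p_lm_l}\ge\big(2^{j-6}j^{-1}-C\big)4^{-j}\lambda k_j^d\ge k_j^d.
$$
The posterior probability of $\{k<k_j\}$ is therefore at most $k_je^{-k_j^d}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rounding}]
Write $J=J_n$. For a cell center $z$, let $\varphi_z$ be the fraction of the $V_i$ equal to $z$. Put $\Xi=\sum_z\varphi_z\log(J\varphi_z)$, with $0\log0=0$. By the Dvoretzky--Kiefer--Wolfowitz inequality, eventually all one-dimensional marginal probabilities of $\varphi$ are at most $2/J$. Since $-\log\{t(1-t)\}$ is positive, convex, and integrable on $(0,1)$, this implies $\sum_z\varphi_z\log\omega(z)\le C$.

Fix $M$ and put $l=\lfloor(Mn)^{1/d}\rfloor$, so that $J=o(\sqrt l)$. By Lemma~\ref{kernel}(i), for large $n$ the sum of $\{t(1-t)\}^{1/2}\cP_{l,a}(t)$ over the $J$ one-dimensional midpoints $t$ is at most $Cl^{-1/2}$. Use this in coordinates $2,\ldots,d$, and use $\sum_\nu w_\nu\cP_{l,\nu_1}=l^{d-1}$ in the first coordinate. We get
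$$
\sum_z\frac{b(z)}{\omega(z)}\le CJl^{(d-1)/2},\qquad b\in\cB_l.
$$
Jensen's inequality, applied to $\sum_z\varphi_z\log[b(z)/\{\omega(z)\varphi_z\}]$, now yields
\begin{equation}\label{roundupper}
\frac1n\max_{b\in\cB_l}\log L_n(b)\le\Xi+\frac{d-1}2\log l+C.
\end{equation}

Next fix an integer $R\ge1$ and put $k=Rl$. For large $n$, the intervals of radius $2k^{-1/2}$ around the $J$ midpoints are disjoint. Each contains at most $5\sqrt k$ points of the form $a/k$. Define
$$
v_\nu=\tfrac14\,5^{1-d}Jk^{(d-1)/2}\varphi_z\quad\text{if }\|\nu/k-z\|_\infty\le2k^{-1/2}\text{ for a center }z,
$$
and $v_\nu=0$ otherwise. Every slice sum of $v$ is at most $k^{d-1}/2$, and at most $5dJ\sqrt k=o(k)$ of them are nonzero. By Proposition~\ref{polytope}(i), (P1), and the assumption on $p$,
$$
p_k\,\pi_k(w\ge v)\ge e^{-o(k^d)}=e^{-o(n)}.
$$
For $w\ge v$, Lemma~\ref{kernel}(ii) gives $b_w(z)\ge C^{-1}Jk^{(d-1)/2}\varphi_z$. Therefore
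\begin{equation}\label{roundlower}
\frac1n\log m\ge\Xi+\frac{d-1}2\log(Rl)-C-o(1).
\end{equation}
The constants in \eqref{roundupper} and \eqref{roundlower} do not depend on $R$. For $R$ large enough, the posterior probability of the degrees up to $l$ is thus eventually at most $e^{-n}$. Since $M$ was arbitrary, the posterior collapses.
\end{proof}

\end{document}
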